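# Exact composition of Gaussian posteriors from finitely many draws

Claude

*Autonomous unpublished manuscript*

## Abstract

The GAUSS algorithm for simulation-based inference combines $n$ individual posteriors using precision matrices estimated from $m$ draws of each. Its known error bound contains a precision estimation term that survives even when all scores are exact. We ask whether every sampler that learns the precisions through such draws must incur a comparable error. The answer is no. For centred Gaussian posteriors in dimension $d$ and a flat prior, an even number $N$ of *exact* independent draws from the multi-observation posterior can be produced, for all covariances, if and only if $m\ge N+d-1$. The threshold is the same for every $n\ge2$. An explicit differential equation, started from a plug-in sample, achieves exactness with $m=N+2d$. With a proper Gaussian prior, exactness is impossible and the optimal total variation error decays exponentially in $m$. When the means are also unknown, we determine the number of draws needed up to a factor $\log n$.

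## 1 Introduction

Compositional methods for simulation-based inference learn the posterior $p(\theta\mid x)$ of a single observation and reuse it to sample from $p(\theta\mid x_{1:n})$ (Geffner et al., 2023; Linhart et al., 2024). The GAUSS algorithm of Linhart et al. treats each individual posterior as Gaussian. It draws $m$ samples from each, inverts their empirical covariances, and uses the results as weights in a compositional score. Touron et al. (2025) bound the error of this score by the individual score errors and the precision estimation error $\epsilon$. They point out that $\epsilon$ is what remains when the scores are exact. It decreases slowly, since an empirical precision matrix has relative error of order $\sqrt{d/m}$.

Other ways of multiplying posteriors either have the same error or use more information. Consensus Monte Carlo (Scott et al., 2016) and the parametric method of Neiswanger et al. (2014) are exact for Gaussians with known covariances, and asymptotically exact with estimated ones. Carlotti et al. (2026, Proposition 4) also obtain an exact Gaussian consensus from the true weights. Monte Carlo fusion (Dai et al., 2019) is exact but evaluates derivatives of the log-densities. The annealed Langevin samplers analysed by Touron et al. (2026) evaluate scores. Finally, any method that first estimates the target to total variation error $\delta$ needs $nm\gtrsim d^2/\delta^2$, even when all factors are equal (Devroye et al., 2020).

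Sampling, however, need not pass through an accurate estimate. We therefore ask: **how many draws from each individual posterior does it take to produce $N$ draws from the multi-observation posterior, and can the error be zero?** This is a comparison of experiments in the sense of Blackwell (1953), related to sample amplification (Axelrod et al., 2022). To our knowledge it has not been studied for products of Gaussians with unknown covariances. Proposition 1 gives the exact threshold for a flat prior, and Proposition 2 gives an explicit sampler. Propositions 3 and 4 give upper and lower bounds for the full Gaussian model.

## 2 Background on precision estimation in GAUSS

We work in the Gaussian setting, where the GAUSS formula is exact. The prior $\lambda$ is a known Gaussian on $\mathbb R^d$, translated to have mean zero, with precision $P_\lambda\succeq0$. The case $P_\lambda=0$ is the flat prior. The individual posteriors are $p(\theta\mid x_j)=\mathcal N(\mu_j,P_j^{-1})$, with unknown parameters. By Bayes' rule, the target is
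$$
p_{1:n}=\mathcal N\Big(\Lambda^{-1}\sum_jP_j\mu_j,\ \Lambda^{-1}\Big),\qquad \Lambda=\sum_{j=1}^nP_j-B,\qquad B=(n-1)P_\lambda. \tag{1}
$$
The matrix called $\Lambda$ by Touron et al. (2025) is this one plus a known, time-dependent multiple of the identity.

An **$m$-draw sampler** is a randomised map that receives $m$ independent draws from each $p(\theta\mid x_j)$ and returns $N$ vectors or declares failure. It knows the prior but not $(\mu_j,P_j)$. Its **error** is the total variation distance between the law of its output and $p_{1:n}^{\otimes N}$, with failure counted as a separate outcome. This law includes the randomness of the input draws. The sampler is **exact** if its error is zero for all parameter values.

The **centred problem** is the case $\mu_1=\dots=\mu_n=0$, which isolates the role of the precisions. Orthonormal contrasts turn $m+1$ draws into $m$ centred draws. Hence a solution of the centred problem also samples $\theta-\mathbb E[\theta\mid x_{1:n}]$ when the means are arbitrary.

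We write $|v|_P^2=v^\top Pv$. A standard complex Gaussian matrix has independent entries with density proportional to $e^{-|z|^2}$. The letters $c,C$ denote positive universal constants.

## 3 Contributions

Our first result says that multiplying any number of unknown centred Gaussians costs only $d-1$ extra draws per factor (proof in Appendix A.2).

**Proposition 1 (Threshold for exact composition).** *Consider the centred problem with a flat prior and $n\ge2$.*

1. *For even $N$, an exact $m$-draw sampler exists if and only if $m\ge N+d-1$.*
2. *For odd $N$, the condition $m\ge N+d-1$ is necessary and $m\ge N+d$ is sufficient.*
3. *If $m\le d-1$, every sampler has worst-case error at least $1/2$, even for $N=1$.*

For a single draw, the best worst-case error thus falls from at least $1/2$ at $m=d-1$ to zero at $m=d+1$.

The sampler in Proposition 1 is defined as a conditional distribution. We next give an explicit one, which also handles the prior. Let $N=2r$ and $s=\lfloor m/2\rfloor-d\ge r$.

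**Corrected plug-in sampler.**

1. Pair the draws of factor $j$ into $d+s$ complex vectors $\zeta=(\theta'+i\theta'')/\sqrt2$, and let $S_j=\sum\zeta\zeta^*$. Put $A_\tau=(1-\tau)s\sum_jS_j^{-1}-B$. The matrix $A_0$ is the unbiased plug-in estimate of $\Lambda$.
2. Draw independent standard complex Gaussian matrices $Y_j\in\mathbb C^{r\times s}$ and $\xi\in\mathbb C^{d\times r}$. Put $\gamma_j=\min\{s,\lambda_{\min}(Y_jY_j^*)\}$, and fail unless $\sum_j\gamma_jS_j^{-1}\succ B$.
3. Start from the plug-in sample $V=A_0^{-1/2}\xi$. With $R_j=(S_j-\tau VV^*)^{-1}$, solve for $\tau\in[0,1]$
$$
\begin{aligned}
A_\tau\dot V+\tau\sum_jR_j\dot VY_jY_j^*&=\tfrac12\sum_j\big(sS_j^{-1}V-R_jVY_jY_j^*\big),\\
\dot Y_j&=V^*R_j\big(\tau\dot V+\tfrac12V\big)Y_j .
\end{aligned}\tag{2}
$$
4. Return the columns of $\sqrt2\operatorname{Re}V$ and $\sqrt2\operatorname{Im}V$ at $\tau=1$.

**Proposition 2 (Error of the corrected plug-in sampler).** *Consider $n\ge1$ centred factors and any known $B\succeq0$ with $\Lambda=\sum_jP_j-B\succ0$. Let $N$ be even and $m\ge N+2d$. Whenever step 2 succeeds, Equation (2) has a unique solution on $[0,1]$.*

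1. *If $B=0$, the sampler is exact.*
2. *Let $\kappa=n\max_j\lambda_{\max}(\Lambda^{-1}P_j)$. If $m\ge C\kappa^2(N+d)$, the error is at most $Cn\exp(-cm/\kappa^2)$.*

The proof is in Appendix A.3. The constant $\kappa$ is an affine-invariant form of the product $nM\|\Lambda^{-1}\|$ in the bound of Touron et al. (2025).

We now allow unknown means, which requires a measure of how far the observations disagree. Fix a binary tree of depth $\lceil\log_2n\rceil$ with leaves $1,\dots,n$, and identify each node with the set of leaves below it. For $\mathcal I$ a node or the empty set, let $\mu_{\mathcal I}$ and $P_{\mathcal I}$ be the mean and precision of $p(\theta\mid x_{\mathcal I})$. We assume that, for some unknown point $\theta^\circ$,
$$
P_\lambda\preceq(1-1/K)P_j\ \text{ for all }j,\qquad |\theta^\circ-\mu_{\mathcal I}|^2_{P_{\mathcal I}}\le\Delta\ \text{ for these $2n$ sets }\mathcal I. \tag{H}
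$$
Suppose the prior is proper, $\theta^\circ$ is drawn from it, and the observations are simulated at $\theta^\circ$. Then each quadratic form in (H) is $\chi^2_d$. The second condition therefore holds with probability at least $1-\delta$ for $\Delta=2d+3\log(2n/\delta)$.

**Proposition 3 (Unknown means).** *Let $n\ge2$, $\delta\in(0,1)$, $K\ge1$ and $\Delta\ge d+\log(n/\delta)$. If*
$$
m\ge CK^3N\Delta\log n,
$$
*there is an explicit $m$-draw sampler, depending on $K$ and $\Delta$, whose error is at most $\delta$ under (H). If the prior is flat, its output conditional on success has exactly the law $p_{1:n}^{\otimes N}$, whether or not (H) holds.*

The proof is in Appendix A.4. For well-specified data and bounded $K$, one draw from the target thus costs $O((d+\log(n/\delta))\log n)$ draws per observation. The next result limits what can be improved (proof in Appendix A.5).

**Proposition 4 (Lower bounds).** *Let $n\ge2$.*

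1. *For any $P_\lambda$ and $\Delta>0$, a sampler with error at most $1/4$ on all instances satisfying (H) with $K=2$ needs $m\ge cN\Delta$.*
2. *If $P_\lambda\succ0$, every $m$-draw sampler has error at least $e^{-Cnm}$ on some centred instance with $2P_\lambda\preceq P_j\preceq3P_\lambda$.*

Part 1 shows that Proposition 3 is optimal up to the factor $\log n$ for fixed $K\ge2$. On the class in part 2 we have $\kappa\le3$. For fixed $n,d,N$, the optimal error on that class is therefore $e^{-\Theta(m)}$.

**Remark.** These samplers replace the final diffusion run of GAUSS, and they do not improve the estimates of the $P_j$. They use only draws, so they apply to any generative model of the individual posteriors. Algorithms that recover $P_j$ by differentiating a score, such as JAC (Linhart et al., 2024), are outside the scope of the lower bounds. If the draws come from approximations $\tilde p_j$ with $\mathrm{KL}(p(\cdot\mid x_j)\,\|\,\tilde p_j)\le\varepsilon^2$, Pinsker's inequality adds at most $\varepsilon\sqrt{nm/2}$ to each upper bound.

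**Illustrations.** Take $d=1$ and $m=N=2$ in Proposition 1. The squared length of the pair drawn from factor $j$ is exponential with rate $P_j/2$, and rates add under a minimum. The shortest of the $n$ pairs is therefore an exact pair from the product. Proposition 1 extends this fact to covariance matrices, for which there is no minimum to take.

In the Gaussian example of Touron et al. (2025), with likelihood covariance $\Sigma$, one may take $K=1+\lambda_{\max}(\Sigma P_\lambda)$. Then $\kappa\le K$ for every $n$.

**Conclusion and perspectives.** In the centred Gaussian problem, the effect of precision estimation on the samples can be removed entirely for a flat prior and made exponentially small for a proper one. Three gaps remain: one draw for odd $N$, the factor $\log n$ in Proposition 3, and the dependence of the error exponent on $n$. We have not analysed the discretisation of (2) or the bias caused by non-Gaussian posteriors.

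## A Technical appendices

### A.1 Standard facts

Facts (F1) and (F2) are the gamma integrals of the real, complex and quaternionic cones (Faraut and Korányi, 1994, Chapter VII).

**(F1)** For $s>-1$ and $P\succ0$, integration over real symmetric matrices gives
$$
\int_{S\succ0}(\det S)^se^{-\frac12\operatorname{tr}PS}\,dS=c_{d,s}(\det P)^{-s-(d+1)/2},\qquad 0<c_{d,s}<\infty.
$$
The complex Wishart matrix $S_j$ of step 1 has density proportional to $(\det S)^se^{-\operatorname{tr}P_jS}$ on positive definite Hermitian matrices.

**(F2)** Let $J=\begin{pmatrix}0&I_r\\-I_r&0\end{pmatrix}$ and $\mathcal D=\{Z\in\mathbb C^{2r\times2r}:ZJ\text{ is antisymmetric}\}$. The Hermitian elements of $\mathcal D$ represent the quaternionic Hermitian $r\times r$ matrices, and they span $\mathcal D$ over $\mathbb C$. For real $s>r-1$ there is a random positive definite $W\in\mathcal D$, a quaternionic Wishart matrix, such that
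$$
\mathbb E\,e^{-\frac12\operatorname{tr}WZ}=\det(I+Z)^{-s}\quad\text{for all }Z\in\mathcal D\text{ near }0.
$$

**(F3)** For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $C(\sqrt a+u)$ of $\sqrt b$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). The complex case follows by stacking real and imaginary parts. Also, $\mathbb P(\chi_d^2>2d+3u)\le e^{-u}$ (Laurent and Massart, 2000).

### A.2 Proof of Proposition 1

#### A.2.1 Intermediate results

For $n$-tuples of real symmetric matrices, write
$$
e_P(S)=\exp\Big(-\tfrac12\sum_j\operatorname{tr}P_jS_j\Big),\qquad F_m(P)=\det\Big(\sum_jP_j\Big)^{N/2}\prod_j(\det P_j)^{-m/2}.
$$
Sufficiency reduces the problem to complete monotonicity of $F_m$. Scott and Sokal (2014) study this property for negative powers of determinants. The difficulty here is the determinant in the numerator.

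**Lemma 1.** *Suppose that $F_m(P)=\int e_P(T)\,\nu(dT)$ for all $P_j\succ0$, where $\nu$ is a positive measure. Then an exact $m$-draw sampler exists.*

*Proof.* For $V\in\mathbb R^{d\times N}$, put $S_j=T_j+VV^\top$ and
$$
\mathbb Q_P(dV,dT)=(2\pi)^{-dN/2}\prod_j(\det P_j)^{m/2}\,e_P(S)\,dV\,\nu(dT).
$$
Integrating out $T$ shows that $\mathbb Q_P$ is a probability measure under which the columns of $V$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors.

For $P_j'\succeq0$, the measure $\mathbb Q_{P+P'}$ also has mass one. Hence
$$
\mathbb E_{\mathbb Q_P}e_{P'}(S)=\prod_j\Big(\frac{\det P_j}{\det(P_j+P_j')}\Big)^{m/2}.
$$
So $S$ has the law of $(X_jX_j^\top)_j$, where $X_j\in\mathbb R^{d\times m}$ holds the draws of factor $j$.

The likelihood ratios within the family $(\mathbb Q_P)$ are functions of $S$. The conditional law of $V$ given $S$ therefore has a version that does not depend on $P$. Sampling from it at $S=(X_jX_j^\top)_j$ is exact. ∎

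The next identity supplies $\nu$. Its proof uses anticommuting variables, as in the treatment of Cayley identities by Caracciolo et al. (2013). Trading a function of these variables for an average over an auxiliary matrix is an idea from random matrix theory (see Littelmann et al., 2008).

**Lemma 2.** *Let $N=2r$, let $s>r-1$ be real, and let $W_1,\dots,W_n$ be independent matrices as in (F2). For $S_j\succ0$, put*
$$
f_s(S)=\prod_j(\det S_j)^s,\qquad g_s(S)=\mathbb E\det\Big(\sum_jS_j^{-1}\otimes W_j\Big)^{1/2}\ge0 .
$$
*Then, for all $P_j\succ0$,*
$$
\int g_sf_se_P\,dS=\det\Big(\sum_jP_j\Big)^r\int f_se_P\,dS. \tag{3}
$$

*Proof.* **Step 1: exterior algebra.** Let $\Psi$ be a $d\times N$ matrix whose entries are the generators of an exterior algebra over $\mathbb C$. For an antisymmetric matrix $A$ indexed by these generators, write $q(A)=\frac12\sum_{\alpha,\beta}A_{\alpha\beta}\Psi_\alpha\Psi_\beta$. The top-degree coefficient $[e^{q(A)}]$ is the Pfaffian of $A$. Choose the orientation so that $\operatorname{Pf}(I_d\otimes J)=1$.

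If $M$ is Hermitian positive definite and $M(I_d\otimes J)$ is antisymmetric, then
$$
\big[e^{q(M(I_d\otimes J))}\big]=(\det M)^{1/2}. \tag{4}
$$
Indeed, the two sides are continuous and have the same nonzero square. They agree at $M=I$, and the set of such $M$ is convex.

The matrix $\Xi=\Psi J\Psi^\top$ is symmetric, with commuting nilpotent entries. Define $f_s(S+\Xi)$ as the Taylor expansion of $f_s(S_1+\Xi,\dots,S_n+\Xi)$ around $S$. The expansion stops at order $dr$.

**Step 2: positivity.** Put $Z_j=J\Psi^\top S_j^{-1}\Psi$. Since $\Psi^\top S_j^{-1}\Psi$ is antisymmetric, so is $Z_jJ$. Moving one generator past $2k-1$ others gives $\operatorname{tr}(S_j^{-1}\Xi)^k=-\operatorname{tr}Z_j^k$ for $k\ge1$. The series for $\operatorname{tr}\log$ then gives
$$
\det(S_j+\Xi)^s=(\det S_j)^s\det(I+Z_j)^{-s}.
$$
Fact (F2) is an identity of power series on $\mathcal D$, so we may substitute $Z_j$ in it. We have $-\frac12\operatorname{tr}W_jZ_j=q(S_j^{-1}\otimes W_jJ)$. Multiplying over $j$ and applying (4) with $M=\sum_jS_j^{-1}\otimes W_j$ yields
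$$
[f_s(S+\Xi)]=f_s(S)\Big[\prod_j\det(I+Z_j)^{-s}\Big]=f_s(S)\,g_s(S). \tag{5}
$$

**Step 3: large $s$.** If $s>dr$, the extension of $f_s$ by zero outside the cones is $C^{dr}$, with derivatives of polynomial growth. Integrating each term of the Taylor expansion by parts gives
$$
\int f_s(S+\Xi)\,e_P(S)\,dS=e^{\frac12\operatorname{tr}\Lambda\Xi}\int f_se_P\,dS,\qquad\Lambda=\sum_jP_j.
$$
Now $\frac12\operatorname{tr}\Lambda\Xi=q(\Lambda\otimes J)$. Taking top coefficients and using (4) and (5) proves (3) for $s>dr$.

**Step 4: continuation in $s$.** By (5), $g_s(S)$ is a polynomial in $s$ of degree at most $dr$. This defines it for complex $s$. For real $s>r-1$,
$$
0\le g_s(S)\le\mathbb E\big[\max_j\|W_j\|^{dr}\big]\det\Big(\sum_jS_j^{-1}\Big)^r\le C_s\prod_j\Big(\frac{\det(I+S_j)}{\det S_j}\Big)^r,
$$
with $C_s$ independent of $S$. The last step uses $\det(I+\sum_jM_j)\le\prod_j\det(I+M_j)$ for $M_j\succeq0$.

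Interpolation at $dr+1$ real values of $s$ extends the bound to $|g_s(S)|$, locally uniformly in complex $s$. By (F1), both sides of (3) are then holomorphic on $\operatorname{Re}s>r-1$. They agree for large real $s$, and hence on the whole half-plane. ∎

#### A.2.2 Proof of Proposition 1

*Sufficiency.* Let $N=2r$. By Lemma 2 and (F1), $F_m$ is the Laplace transform of a positive measure for every real $m=2s+d+1>N+d-1$. As $m\downarrow N+d-1$, these transforms converge pointwise to $F_{N+d-1}$ on the open set $\{P_j\succ0\}$. By the continuity theorem for Laplace transforms, the limit is also the transform of a positive measure. Lemma 1 now applies to every integer $m\ge N+d-1$. For odd $N$, produce $N+1$ draws and discard one.

*Necessity.* Let the first factor be the law of $(z,y)$, where
$$
z\sim\mathcal N(0,I_{d-1}),\qquad y\mid z\sim\mathcal N(\beta^\top z,\sigma^2).
$$
Then $(P_1)_{dd}=\sigma^{-2}$. Let $P_j=\operatorname{diag}(t,\dots,t,1/t)$ for $j\ge2$. By the Schur complement formula, the last coordinate of the target converges in law to $\mathcal N(0,\sigma^2)$ as $t\to\infty$, for every $\beta$.

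Draw $\beta\sim\mathcal N(0,b^2I)$, and compare $\sigma=1$ with $\sigma=\sigma_1>1$. Let $k_b$ be the Kullback–Leibler divergence between the two resulting laws of the input. It does not depend on $t$.

Given the $m\times(d-1)$ design matrix $Z$, the responses have law $\mathcal N(0,b^2ZZ^\top+\sigma^2I_m)$. Almost surely, $ZZ^\top$ has exactly $(m-d+1)_+$ zero eigenvalues. Each contributes $k=\mathrm{KL}(\mathcal N(0,1)\|\mathcal N(0,\sigma_1^2))$ to the divergence. Every other eigenvalue contributes at most $k$, and its contribution tends to zero as $b\to\infty$. Thus $k_b\to(m-d+1)_+k$.

For an exact sampler, the last coordinates of the outputs converge in law to $\mathcal N(0,\sigma^2)^{\otimes N}$ as $t\to\infty$. Data processing and lower semicontinuity of the divergence give $Nk\le k_b$. Letting $b\to\infty$ gives $N\le m-d+1$.

Finally, let $m\le d-1$, and let $\delta$ be the worst-case error of a sampler. The same comparison and Pinsker's inequality give
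$$
\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,\sigma_1^2)\big)\le2\delta+\sqrt{k_b/2}.
$$
Letting $b\to\infty$ and then $\sigma_1\to\infty$ yields $\delta\ge1/2$. ∎

### A.3 Proof of Proposition 2

#### A.3.1 Intermediate results

We show that (2) is an instance of the deformation method of Moser (1965). It transports a symplectic volume weighted by the exponential of a moment map, the type of measure studied by Duistermaat and Heckman (1982). The potential below is chosen so that this measure combines with the Wishart density.

Fix $S_j\succ0$, write $z=(V,Y_1,\dots,Y_n)$, and define
$$
\Phi_\tau(z)=\operatorname{tr}(V^*A_\tau V)+\sum_j\Big(\tau\|S_j^{-1/2}VY_j\|_F^2-\|Y_j\|_F^2\Big),
$$
$$
D_j=I_r-\tau V^*S_j^{-1}V,\qquad \mathcal E_\tau=V^*A_\tau V+\sum_jY_jY_j^*.
$$
When every $D_j\succ0$, extend the definition of $\gamma_j$ by
$$
\gamma_j=\min\big\{s,\ \lambda_{\min}(D_j^{1/2}Y_jY_j^*D_j^{1/2})\big\},\qquad \Gamma=\sum_j\gamma_jS_j^{-1}-B.
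$$
Let $G_\tau$ be the open set of $z$ where all $D_j\succ0$, all $\gamma_j>0$, and $\Gamma\succ0$. Let $H_\tau=(\partial^2\Phi_\tau/\partial\bar z_a\partial z_b)_{a,b}$ be the complex Hessian. Finally, define the operator
$$
\mathcal M_\tau U=A_\tau U+\tau\sum_jR_jUY_jY_j^*\qquad\text{on }\mathbb C^{d\times r}.
$$

**Lemma 3.** *On $G_\tau$, the operator $\mathcal M_\tau$ is positive definite and*
$$
|\det H_\tau|=\det\mathcal M_\tau\prod_j(\det D_j)^s.
$$
*Equation (2) defines a diffeomorphism from $G_0$ onto $G_1$. It conserves $\mathcal E_\tau$ and each $\gamma_j$, and it maps the measure $|\det H_0|\,dz$ to $|\det H_1|\,dz$.*

*Proof.* **Step 1: the Hessian.** Applied to a direction $(U,Z_1,\dots,Z_n)$, the matrix $H_\tau$ has components
$$
A_\tau U+\tau\sum_jS_j^{-1}(UY_j+VZ_j)Y_j^*\qquad\text{and}\qquad \tau V^*S_j^{-1}UY_j-D_jZ_j .
$$
We have the identities
$$
D_j^{-1}V^*S_j^{-1}=V^*R_j,\qquad S_j^{-1}+\tau S_j^{-1}VV^*R_j=R_j. \tag{6}
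$$
They show that the Schur complement of the blocks $Z_j\mapsto-D_jZ_j$ is $\mathcal M_\tau$. This proves the determinant formula.

On $G_\tau$ we have $R_j\succeq S_j^{-1}$ and
$$
Y_jY_j^*\succeq\gamma_jD_j^{-1}\succeq\gamma_j(I+\tau V^*S_j^{-1}V). \tag{7}
$$
Since $\gamma_j\le s$, it follows that
$$
\operatorname{tr}(U^*\mathcal M_\tau U)\ge\operatorname{tr}(U^*\Gamma U),\qquad \mathcal E_\tau\succeq V^*\Gamma V+\sum_j\gamma_jI. \tag{8}
$$
In particular, $H_\tau$ is invertible on $G_\tau$.

The gradient $\nabla_{\bar z}\partial_\tau\Phi_\tau$ has components $\sum_jS_j^{-1}V(Y_jY_j^*-sI)$ and $V^*S_j^{-1}VY_j$. Eliminating $\dot Y_j$ with (6) shows that (2) is equivalent to
$$
H_\tau\dot z=-\tfrac12\nabla_{\bar z}\partial_\tau\Phi_\tau. \tag{9}
$$

**Step 2: volume.** Define the one-form $\alpha_\tau=\operatorname{Im}\sum_a(\partial\Phi_\tau/\partial z_a)\,dz_a$. Then $d\alpha_\tau(u,v)=2\operatorname{Im}(u^*H_\tau v)$, so (9) reads
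$$
d\alpha_\tau(\dot z,\cdot)+\partial_\tau\alpha_\tau=0. \tag{10}
$$
By Cartan's formula, the flow pulls $d\alpha_\tau$ back to $d\alpha_0$. The top exterior power of $d\alpha_\tau$ is a fixed multiple of $\det H_\tau\,dz$. This proves the statement about measures wherever the flow exists.

**Step 3: conserved quantities.** Let $u$ be the vector field of a one-parameter group of complex-linear maps preserving every $\Phi_\tau$. The group preserves $\alpha_\tau$, so $d(\alpha_\tau(u))=-d\alpha_\tau(u,\cdot)$. By (10), along the flow,
$$
\frac d{d\tau}\alpha_\tau(u)=\partial_\tau\alpha_\tau(u)+d\alpha_\tau(\dot z,u)=0 .
$$
We apply this to two families of groups, each indexed by a Hermitian matrix $L$.

- For $Y_j\mapsto Y_je^{itL}$, we get $\alpha_\tau(u)=-\operatorname{tr}(Y_j^*D_jY_jL)$.
- For $V\mapsto Ve^{itL}$ with $Y_j\mapsto e^{-itL}Y_j$ for all $j$, we get $\alpha_\tau(u)=\operatorname{tr}(\mathcal E_\tau L)$.

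Hence $\mathcal E_\tau$ and $Y_j^*D_jY_j$ are conserved. The latter has the same nonzero eigenvalues as $D_j^{1/2}Y_jY_j^*D_j^{1/2}$, so $\gamma_j$ and $\Gamma$ are conserved too.

**Step 4: existence on $[0,1]$.** Follow a trajectory forwards or backwards from a point of $G_\tau$. By (8), $V$ stays bounded. Conservation of $\mathcal E_\tau$ then bounds each $Y_j$. By (7), $D_j\succeq\gamma_j\|Y_j\|^{-2}I$ stays bounded below. The trajectory thus remains in a compact subset of $\{(\tau,z):z\in G_\tau\}$, where the vector field is smooth. It therefore extends uniquely to all of $[0,1]$. ∎

**Lemma 4.** *Let $(V,Y)$ be the state at $\tau=1$, and put $T_j=S_j-VV^*$. On the event of success, $(V,T,Y)$ has a sub-probability density of the form*
$$
e^{-\operatorname{tr}V^*\Lambda V}\;w(T,Y)\;\mathbf 1\{\Gamma\succ0\}
$$
*on the set where every $T_j\succ0$ and every $Y_j$ has rank $r$. The function $w$ does not depend on $V$.*

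*Proof.* Given $S$, the initial state has density $c_0|\det H_0|e^{-\operatorname{tr}\mathcal E_0}$ on $G_0$, where $c_0$ depends only on the dimensions. By Lemma 3, the final state has density
$$
c_0\det\mathcal M_1\prod_j(\det D_j)^s\exp\Big(\operatorname{tr}V^*BV-\sum_j\|Y_j\|_F^2\Big)\quad\text{on }G_1.
$$
Multiply by the Wishart densities in (F1), and substitute $S_j=T_j+VV^*$, which has Jacobian one. We have $\det S_j\det D_j=\det T_j$. The two conditions $S_j\succ0$ and $D_j\succ0$ together amount to $T_j\succ0$. The result is the stated density, with
$$
w(T,Y)\propto\det\mathcal M_1\prod_j(\det T_j)^se^{-\operatorname{tr}P_jT_j-\|Y_j\|_F^2}.
$$
This does not involve $V$, because $\mathcal M_1U=\sum_jT_j^{-1}UY_jY_j^*-BU$. ∎

#### A.3.2 Proof of Proposition 2

Existence and uniqueness follow from Lemma 3. Let $\mathbb G$ be the law with density proportional to $e^{-\operatorname{tr}V^*\Lambda V}$. Since $\Lambda$ is real, step 4 maps $\mathbb G$ to $\mathcal N(0,\Lambda^{-1})^{\otimes N}$.

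*Part 1.* If $B=0$, step 2 succeeds almost surely because $s\ge r$. The indicator in Lemma 4 equals one, so $V\sim\mathbb G$.

*Part 2.* We have $P_j\preceq(\kappa/n)\Lambda$ and $\kappa\ge1$. Put $\eta=1/(24\kappa)$. Consider the event that, at $\tau=0$ and for all $j$,
$$
(1-\eta)P_j\preceq sS_j^{-1}\preceq(1+\eta)P_j,\qquad (1-\eta)sI\preceq Y_jY_j^*\preceq(1+\eta)sI,\qquad\|\xi\|^2\le\eta^2s .
$$
By (F3) and the assumption on $m$, it has probability at least $1-Cne^{-cm/\kappa^2}$.

On this event, $\gamma_j\ge(1-\eta)s$ and $\Gamma\succeq(1-2\eta\kappa)\Lambda\succeq\Lambda/2$, so step 2 succeeds. At $\tau=1$, inequality (8) and the conservation laws give
$$
V^*\Gamma V\preceq\mathcal E_0-\sum_j\gamma_jI\preceq3\eta nsI .
$$
It follows that
$$
V^*S_j^{-1}V\preceq\frac{2\kappa}{ns}V^*\Lambda V\preceq12\eta\kappa I=\tfrac12I,
$$
so $S_j/2\preceq T_j\preceq S_j$. Together with (7), this shows that the final $(T,Y)$ satisfies
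$$
(1-\eta)P_j\preceq sT_j^{-1}\preceq4P_j,\qquad Y_jY_j^*\succeq(1-\eta)sI\qquad\text{for all }j. \tag{11}
$$

Now fix any $(T,Y)$ satisfying (11). By Lemma 4, the conditional law of $V$ is $\mathbb G$ conditioned on $\{\Gamma\succ0\}$, where $\Gamma$ is computed from $S_j=T_j+VV^*$.

This set contains every $V$ with $V^*\Lambda V\preceq\eta^2sI$. Indeed, for such $V$ we have $V^*T_j^{-1}V\preceq4\kappa\eta^2I\preceq\eta I$. Therefore
$$
D_j=(I+V^*T_j^{-1}V)^{-1}\succeq(1-\eta)I,\qquad S_j^{-1}\succeq(1-\eta)T_j^{-1}.
$$
With (11), this gives $\gamma_jS_j^{-1}\succeq(1-\eta)^4P_j$, and so $\Gamma\succeq(1-4\eta\kappa)\Lambda\succ0$.

By (F3), the set therefore has $\mathbb G$-probability at least $1-2e^{-cm/\kappa^2}$. The conditional law of $V$ is thus within $2e^{-cm/\kappa^2}$ of $\mathbb G$ in total variation. Adding the probability that the sampler fails or that (11) is violated proves the bound. ∎

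### A.4 Proof of Proposition 3

#### A.4.1 Intermediate results

We share the prior equally among the observations. For a node $\mathcal I$, define $q_{\mathcal I}=\mathcal N(\nu_{\mathcal I},Q_{\mathcal I}^{-1})$ by
$$
Q_{\mathcal I}=P_{\mathcal I}-(1-|\mathcal I|/n)P_\lambda,\qquad Q_{\mathcal I}\nu_{\mathcal I}=P_{\mathcal I}\mu_{\mathcal I}.
$$
Then $q_{\mathcal I}\propto\prod_{j\in\mathcal I}q_j$, and the root carries $p_{1:n}$.

Since $P_{\mathcal I}\succeq P_j$ for $j\in\mathcal I$, condition (H) gives $Q_{\mathcal I}\succeq P_{\mathcal I}/K$. Moreover,
$$
Q_{\mathcal I}(\nu_{\mathcal I}-\theta^\circ)=P_{\mathcal I}(\mu_{\mathcal I}-\theta^\circ)+(1-|\mathcal I|/n)P_\lambda\theta^\circ .
$$
Each term on the right has $P_{\mathcal I}^{-1}$-norm at most $\sqrt\Delta$. Hence
$$
|\nu_{\mathcal I}-\theta^\circ|_{Q_{\mathcal I}}\le2\sqrt{K\Delta}. \tag{12}
$$

An **$(\omega,\ell)$-summary** of $\mathcal N(\nu,Q^{-1})$ is an independent pair $(y,Z)$. Here $y\sim\mathcal N(\nu,\omega Q^{-1})$, and $Z$ has $\ell$ independent $\mathcal N(0,Q^{-1})$ columns. We can raise $\omega$ to any larger value by removing one column of $Z$ and adding a multiple of it to $y$. We call this *padding*.

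Put $h=\lceil\log_2n\rceil$ and $\omega_0=1/(N(h+1))$. Let $L$ be the least even integer above $C_1K\Delta/\omega_0$, where $C_1$ is a large universal constant. The hypothesis on $m$ makes $m/(K^2L)$ larger than any prescribed constant.

**Lemma 5 (Leaves).** *From $m$ draws of $p(\theta\mid x_j)$ one can produce an $(\omega_0,L-2)$-summary of $q_j$, up to total variation error $e^{-3\Delta}$ under (H). For a flat prior there is no error.*

*Proof.* For a flat prior, take the sample mean and orthonormal contrasts, then pad and discard columns.

In general, we absorb the mean into one extra coordinate. Let $X\in\mathbb R^{d\times m}$ hold the draws, and put $a=8K\Delta$. Draw $z\sim\mathcal N(0,I_{m-1}/a)$. Fail if $|z|^2>m$, which has probability at most $Ce^{-cm}$.

Otherwise, take an orthogonal matrix sending the all-ones vector $\mathbf 1$ to $(z,\sqrt{m-|z|^2})$, and let $O^\top$ consist of its first $m-1$ rows. Given $z$, the matrix $XO$ equals $\mu_jz^\top$ plus independent $\mathcal N(0,P_j^{-1})$ columns. Up to the failure probability, the columns of $\binom{XO}{z^\top}$ are therefore independent centred Gaussians on $\mathbb R^{d+1}$, with precision form
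$$
\hat P(\theta,u)=|\theta-u\mu_j|_{P_j}^2+au^2 .
$$

Let $\hat B(\theta,u)=(1-1/n)|\theta|_{P_\lambda}^2$. By (H), $|\mu_j|_{P_\lambda}\le2\sqrt\Delta$. The triangle and Cauchy–Schwarz inequalities give
$$
\hat B\le\Big(\sqrt{1-1/K}\,|\theta-u\mu_j|_{P_j}+2\sqrt\Delta\,|u|\Big)^2\le\Big(1-\frac1K+\frac{4\Delta}a\Big)\hat P=\Big(1-\frac1{2K}\Big)\hat P .
$$
Apply Proposition 2 with the single factor $\hat P$ and the known matrix $\hat B$. Here $\kappa\le2K$. Up to error $Ce^{-cm/K^2}$, we obtain $L$ independent centred draws with precision form
$$
\hat P-\hat B=|\theta-u\nu_j|_{Q_j}^2+a'u^2 .
$$
We have $a'>0$, and evaluation at $(\mu_j,1)$ shows that $a'\le a$.

Write these draws as $\binom{\Theta}{v^\top}$. Given $v$, the vector $\Theta v/|v|^2$ and the images under $\Theta$ of an orthonormal basis of $v^\perp$ form a $(|v|^{-2},L-1)$-summary of $q_j$. Fail if $|v|^{-2}>\omega_0$, and otherwise pad. Since $a'|v|^2\sim\chi^2_L$ and $a'/\omega_0\le8L/C_1$, this failure has probability at most $2e^{-cL}$. For large constants, the three error terms sum to at most $e^{-3\Delta}$. ∎

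The merging step uses the classical independence between a precision-weighted average and a difference. We regress on the differences, as in Halperin (1961), and fix the final variance in advance, as in Stein (1945).

**Lemma 6 (Merging).** *Let $\mathcal I,\mathcal J$ be siblings, and let $\omega\le1$ and $\ell\ge L/2$. There is a procedure that takes independent $(\omega,\ell)$-summaries of $q_{\mathcal I}$ and $q_{\mathcal J}$ and, conditional on success, returns an exact $(\omega+\omega_0,\ell-d-1)$-summary of $q_{\mathcal I\cup\mathcal J}$. Under (H), it fails with probability at most $e^{-3\Delta}$.*

*Proof.* Call the summaries $(y,Z)$ and $(y',Z')$. Put
$$
u=y-y',\qquad U=Z-Z',\qquad w=-U^\top(UU^\top)^{-1}u.
$$
Let the columns of $O$ be an orthonormal basis of $\ker U$, chosen as a function of $U$. Fail if $|w|^2>\omega_0$. Otherwise form $(y+Zw,\ ZO)$ and pad.

For the analysis, let $(\bar y,\bar Z)$ be the average of the two summaries with the true weights $(Q_{\mathcal I}+Q_{\mathcal J})^{-1}Q_{\mathcal I}$ and $(Q_{\mathcal I}+Q_{\mathcal J})^{-1}Q_{\mathcal J}$. It is an $(\omega,\ell)$-summary of $q_{\mathcal I\cup\mathcal J}$. It is jointly Gaussian with $(u,U)$ and uncorrelated with it, hence independent of it.

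With $T=(Q_{\mathcal I}+Q_{\mathcal J})^{-1}Q_{\mathcal J}$, we have $y=\bar y+Tu$ and $Z=\bar Z+TU$. Since $u+Uw=0$ and $UO=0$, the unknown matrix $T$ cancels:
$$
(y+Zw,\ ZO)=(\bar y+\bar Zw,\ \bar ZO).
$$
As $O^\top w=0$, this pair is an $(\omega+|w|^2,\ell-d)$-summary given $(u,U)$. Padding gives the first claim.

For the failure probability, put $\Sigma=Q_{\mathcal I}^{-1}+Q_{\mathcal J}^{-1}$. The matrix $\Sigma^{-1}$ is bounded by both $Q_{\mathcal I}$ and $Q_{\mathcal J}$. By (12), $|u|_{\Sigma^{-1}}\le4\sqrt{K\Delta}+|g|$ for some $g\sim\mathcal N(0,I_d)$. By (F3), outside an event of probability $e^{-3\Delta}$ we have $|g|^2\le14\Delta$ and $UU^\top\succeq L\Sigma/8$. Then, for large $C_1$,
$$
|w|^2=u^\top(UU^\top)^{-1}u\le512K\Delta/L\le\omega_0. \qquad ∎
$$

#### A.4.2 Proof of Proposition 3

Apply Lemma 5 at the leaves and Lemma 6 up the tree. A node of height $k$ carries a summary with
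$$
\omega=(k+1)\omega_0\le1,\qquad \ell=L-2-k(d+1)\ge L/2 .
$$
When two siblings have different heights, pad the lower one and discard columns until their parameters match. There are fewer than $2n$ steps, so the total error is at most $2ne^{-3\Delta}\le\delta$.

The root carries a $(1/N,\ell)$-summary $(y,Z)$ of $p_{1:n}$, with $\ell\ge N$. Keep $N$ columns of $Z$ and return
$$
y\mathbf 1^\top+Z\big(I_N-\mathbf 1\mathbf 1^\top/N\big).
$$
This matrix is Gaussian with the correct mean and covariance $I_N\otimes\Lambda^{-1}$. Its columns are thus independent draws from $p_{1:n}$.

For a flat prior, the leaf summaries are exact and each merge is exact conditional on success. Neither fact uses (H), which proves the last assertion. ∎

### A.5 Proof of Proposition 4

*Part 1.* Put $\rho=\sqrt\Delta/2$. For $p\in[1,2]$ and large $t$, take
$$
P_1=t^2\operatorname{diag}(p,1,\dots,1),\qquad P_2=t^2I,\qquad\mu_1=-\mu_2=(\rho/t)e_1,
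$$
and $P_j=tI$, $\mu_j=0$ for $j\ge3$. Condition (H) holds with $K=2$ and $\theta^\circ=0$, since every $|\mu_{\mathcal I}|^2_{P_{\mathcal I}}\le2\rho^2$. As $t\to\infty$, the target law of $t\theta_1$ tends to
$$
\mathcal N\Big(\rho\,\frac{p-1}{p+1},\ \frac1{p+1}\Big).
$$

Compare $p=1$ with $p=1+m^{-1/2}$. The inputs have divergence $\frac m2(p-1-\log p)\le1/4$, so their total variation distance is below $0.36$.

Under the two limiting targets, the averages of $N$ draws have means at least $\rho/(3\sqrt m)$ apart and variances at most $1/(2N)$. Chebyshev's inequality at the midpoint shows that their total variation distance is at least $1-144m/(N\Delta)$. A sampler with error at most $1/4$ therefore forces $1-144m/(N\Delta)\le0.86$, which gives $m\ge cN\Delta$.

*Part 2.* Change coordinates so that $P_\lambda=I$, and take $P_j=\operatorname{diag}(p,2,\dots,2)$ for all $j$. Let $f(p)$ be the expectation of $\cos(\sqrt n\,\theta_1)$ for the first output $\theta$, with value zero on failure. For some function $\phi$ with $|\phi|\le1$,
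$$
f(p)=\int_{\mathbb R^{nm}}\phi(x)\,(p/2\pi)^{nm/2}e^{-p|x|^2/2}\,dx .
$$
So $f$ extends holomorphically to $\operatorname{Re}p>0$, with $|f(p)|\le(|p|/\operatorname{Re}p)^{nm/2}$.

Under the target, the same expectation is
$$
g(p)=\exp\Big(-\frac1{2(p-b)}\Big),\qquad b=1-\frac1n\in[\tfrac12,1).
$$
Let $\delta$ be the worst error for $p\in[2,3]$, and assume $\delta\le1/2$. Then $|f-g|\le2\delta$ on $[2,3]$.

Let $\Omega$ be the rectangle $\{1/4<\operatorname{Re}p<4,\ |\operatorname{Im}p|<1\}$ with the segment $[2,3]$ and the disc $|p-3/4|\le3/10$ removed. The function $f-g$ is holomorphic on $\Omega$ and bounded there by $e^{Cnm}$.

The circle $|p-3/4|=2/5$ lies in $\Omega$. Seen from this circle, the harmonic measure of $[2,3]$ is at least a universal constant $c>0$. The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|f-g|$ by the harmonic-measure average of its boundary bounds. On the circle, this gives
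$$
|f-g|\le(2\delta)^ce^{Cnm}.
$$

Inside the circle, $f$ is holomorphic while $g$ has residue $-1/2$ at $b$. Hence $|\oint(f-g)\,dp|=\pi$. The circle has length less than $\pi$, so $(2\delta)^ce^{Cnm}\ge1$. After enlarging $C$, this gives $\delta>e^{-Cnm}$. ∎
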